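\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{example}{Example}[section]

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\dKL{d_{KL}}
\def\dTV{d_{TV}}
\def\qb{q^{\mathrm{best}}}
\def\cE{\mathcal{E}}
\def\on{\mathbf{1}}

\begin{document}

\title{Sharp Lower Bounds for Best-of-$n$ Alignment\\ with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
KL-constrained RL and best-of-$n$ sampling are two ways of aligning a language model (LM) with a reward. For Markov LMs with local rewards, output length $m$, budget $m\delta$ and $n\approx e^{m\delta}$, the work \cite{BR} showed that the KL-divergence between the two aligned distributions is $o(m)$. It also found single-token rewards for which the divergence is zero. We ask how far these results can be improved when the LM may have any memory and the reward need not be local. Our bounds apply to the divergence plus a correction that vanishes when rewards have no ties. First, suppose that the per-token reward--KL frontier converges to a strictly increasing function $s$. Then, for almost every $\delta$, the limit superior of the divergence minus $\frac12\log m$ is at least $\frac12\log(2\pi s'(\delta)/|s''(\delta)|)-1-\gamma$, where $\gamma$ is Euler's constant. Finite ergodic Markov LMs with non-lattice local rewards attain this value, so they are extremal among all LMs with the same limiting frontier. Second, consider a fixed LM whose KL constraint is active at every budget $\Delta$, and whose optimal inverse temperature grows at most like $e^{\theta\Delta}$, with $0<\theta<1$. We find the least possible limit superior of the divergence as $n\to\infty$, and show that it is positive.
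\end{abstract}

\section{Introduction}

A language model (LM) assigns a probability distribution $Q$ to the responses to a prompt. Alignment replaces $Q$ by a nearby distribution under which a given reward $r$ is larger. KL-constrained reinforcement learning (RL) does this optimally, and returns the tilted distribution $q_\beta\propto Qe^{\beta r}$, whose inverse temperature $\beta$ is set by the KL budget. The best-of-$n$ algorithm needs only samples: it draws $n$ responses and keeps the one with the largest reward.

The work \cite{Yang} proved that the two methods are close when the $m$ output tokens are i.i.d.\ and the reward is additive. With budget $m\delta$ and $n=e^{m\delta}$, the KL-divergence between them is $o(m)$. The work \cite{BR} extended this to Markov LMs with local rewards. It also showed that, for a single token with a continuous reward, the two methods coincide exactly when the reward has a suitable reversed exponential law.

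Other results are also largely positive. Best-of-$n$ nearly optimizes the trade-off between win rate and KL-divergence \cite{Gui}, and it closely follows the reward--KL frontier in the experiments of \cite{Paes}. A finite-$n$ upper bound on the divergence, with a factor exponential in $\beta\|r\|_\infty$, appears in \cite{Mroueh}. The work \cite{Verdun} shows on an example that best-of-$n$ can miss the frontier, and proposes a soft variant that converges to $q_\beta$. We know of no earlier lower bound on the divergence that applies to all LMs.

The two results of \cite{BR} leave a wide gap between $o(m)$ and zero. Memory gives great freedom in shaping the law of the total reward, and the exact-equality result shows that some shapes are ideal for best-of-$n$. This suggests a first question: \textit{can an LM with well-chosen memory, or a non-local reward, bring the two methods closer than a Markov LM does?} In the exact-equality example with a fixed reward, $\beta$ is proportional to $n-1$, whereas for Markov LMs $\beta$ stays bounded as $n$ grows exponentially. This suggests a second question: \textit{how fast must $\beta$ grow if the divergence is to stay small?}

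\noindent\textbf{Our Contributions.} We prove a Kraft-type inequality for every LM and every reward with finite mean and finite positive exponential moments. It limits the number of values of $n$ for which best-of-$n$ can be close to a tilt. If the per-token frontier has a strictly increasing limit, it gives a lower bound $\frac12\log m+c(\delta)$ in the limit superior sense, for almost every $\delta$. Markov LMs with non-lattice local rewards attain this bound, including the constant. For the second question, we find the exact trade-off between the limiting divergence and the growth exponent $\theta\in(0,1)$ of $\beta$. Its two ends correspond to the two results of \cite{BR}. All the bounds include a correction for ties. Examples show that neither this correction nor the exceptional budgets can be dropped.

The first bound is modeled on Rissanen's almost-everywhere bound in universal coding \cite{Ris84}, and its proof uses the Shtarkov integral \cite{Sht}. The asymptotics of that integral for a fixed regular family are classical \cite{Ris96,GH}. We need an estimate that is uniform over all one-parameter exponential families. The argument in \cite{Gorecki} gives one of the right order, with leading constant $1/2$. Lemma~\ref{lem:shtarkov} has the optimal constant $1/\sqrt{2\pi}$, which is what makes Markov LMs exactly extremal. The Markov computation itself uses standard exact large deviations \cite{BahadurRao,KM}. Proofs of three auxiliary lemmas are in the appendices.

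\section{Problem Formulation and Our Results}

\subsection{Notation and Assumptions}

Fix a prompt, and let $Q$ be a probability measure on an arbitrary space of responses. Logarithms are natural, $\gamma$ is Euler's constant, and $\dTV\in[0,1]$ is the total variation distance. The following assumption is in force throughout. It holds for every non-constant reward on a finite set of responses of positive probability.

\begin{assump}\label{as:basic}
The reward $r$ is not $Q$-almost surely constant, $\EE_Q|r|<\infty$, and $\Lambda(\beta):=\log\EE_Qe^{\beta r}<\infty$ for all $\beta\ge0$.
\end{assump}

For $\beta\geq 0$, define
\[
\frac{dq_\beta}{dQ}=e^{\beta r-\Lambda(\beta)},\qquad \mu(\beta)=\EE_{q_\beta}r,\qquad K(\beta)=\dKL(q_\beta,Q)=\beta\mu(\beta)-\Lambda(\beta).
\]
The functions $\mu$ and $K$ are continuous and strictly increasing. As $\beta\to\infty$, $\mu(\beta)$ tends to $\operatorname{ess\,sup}r$, and $K(\beta)$ tends to a limit $\Delta_{\max}\le\infty$.

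\subsection{Problem Formulation}

\textbf{KL-constrained RL:} The \emph{frontier} is the concave nondecreasing function
\[
F(\Delta)=\sup\{\EE_qr:\dKL(q,Q)\le\Delta\}.
\]
For $0<\Delta<\Delta_{\max}$, the optimizer is the tilt with parameter $\beta(\Delta):=K^{-1}(\Delta)$ \cite{Yang}. Since $K'=\beta\mu'$, we have
\begin{equation}\label{eq:frontier}
F(\Delta)=\mu(\beta(\Delta)),\qquad F'(\Delta)=1/\beta(\Delta).
\end{equation}
For $\Delta\ge\Delta_{\max}$, the frontier is constant.

\textbf{Best-of-$n$:} Let $\qb_n$ be the law of the best of $n$ independent samples from $Q$, with ties broken uniformly. Let $R_n$ be its expected reward. Put
\[
\Delta_n=\log n-\frac{n-1}{n},\qquad \tau_n=\Delta_n-\dKL(\qb_n,Q).
\]
The \emph{tie correction} $\tau_n$ is the gap studied in \cite{Beirami}. Lemma~\ref{lem:tag} shows that $0\le\tau_n\le\log(1+np)$, where $p$ is the largest atom of the law of $r$. In particular, $\tau_n=0$ under the no-ties assumption of \cite[Theorem II.6]{BR}. We study
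\begin{equation}\label{eq:D}
D_n(\beta):=\dKL(\qb_n,q_\beta)+\tau_n=\Delta_n-\beta R_n+\Lambda(\beta),\qquad \cE_n:=\min_{\beta\ge0}D_n(\beta).
\end{equation}
A lower bound on $\cE_n$ applies to every way of pairing $n$ with $\beta$.

The quantity $\cE_n$ has a direct meaning even when there are ties. Since $\mu(0)\le R_n<\operatorname{ess\,sup}r$, the minimum in \eqref{eq:D} is attained at the unique $\beta_n^*$ with $\mu(\beta_n^*)=R_n$. Hence
\begin{equation}\label{eq:waste}
K(\beta_n^*)=\Delta_n-\cE_n,\qquad R_n=F(\Delta_n-\cE_n).
\end{equation}
Thus RL obtains the reward of best-of-$n$ with a budget that is smaller than $\Delta_n$ by exactly $\cE_n$.

Our two questions can now be stated as follows.

\noindent(\textit{Q1}) For outputs of length $m$ and $n=\lfloor e^{m\delta}\rfloor$, how small can $\cE_n$ be, over all LMs and rewards with a given limiting frontier?

\noindent(\textit{Q2}) If $\cE_n$ stays below a given constant over a range of $n$, how much must $\beta(\Delta)$ grow over the corresponding budgets?

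\subsection{Our contributions towards (\textit{Q1})}

Our first result is non-asymptotic. To cover total variation as well, define the tie-corrected overlap
\[
O_n(\beta)=\max\big\{0,\ 1-\dTV(\qb_n,q_\beta)-\sqrt{\tau_n/2}\big\}.
\]

\begin{thm}[Kraft inequality]\label{thm:kraft}
Let $0\le\beta_1<\beta_2$, and let $J=(\beta_2-\beta_1)(\mu(\beta_2)-\mu(\beta_1))$ be the Jeffreys divergence between $q_{\beta_1}$ and $q_{\beta_2}$. For every sequence $(b_n)$ in $[\beta_1,\beta_2]$,
\begin{align}
\sum_{n\ge1}\frac1n\,e^{-D_n(b_n)}&\le e^{1+\gamma}\Big(\sqrt{J/(2\pi)}+4\Big),\label{eq:kraft}\\
\sum_{n\ge1}\frac1n\,O_n(b_n)^2&\le 2\pi\Big(\sqrt{J/(2\pi)}+4\Big).\label{eq:kraftTV}
\end{align}
\end{thm}

The proof is in Section~\ref{sec:kraft}. Remark~\ref{rem:opt} shows that the coefficient of $\sqrt J$ in \eqref{eq:kraft} is optimal.

Next, let $(Q_m,r_m)$ be any sequence of LMs and rewards, with frontiers $F_m$ and inverse temperatures $\beta_m(\cdot)$. Write $\cE^{(m)}(\delta)$ for the value of $\cE_n$ in the $m$th model at $n=\lfloor e^{m\delta}\rfloor$.

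\begin{assump}\label{as:frontier}
On an open interval $I\subset(0,\infty)$, the functions $F_m(m\delta)/m$ converge pointwise to a finite, strictly increasing function $s(\delta)$.
\end{assump}

This assumption concerns only what optimal RL achieves per token. It requires no stationarity, mixing or locality. The function $s$ is concave, so $s'>0$ and $s''\le0$ exist almost everywhere. Define
\[
c(\delta)=\frac12\log\frac{2\pi s'(\delta)}{|s''(\delta)|}-1-\gamma\ \in(-\infty,+\infty].
\]

\begin{thm}\label{thm:universal}
Under Assumption~\ref{as:frontier}, the following hold.
\begin{enumerate}
\item For every $[a,b]\subset I$,
\begin{equation}\label{eq:integrated}
\limsup_{m\to\infty}\int_a^b\sqrt m\,e^{-\cE^{(m)}(\delta)}\,d\delta\le\int_a^be^{-c(\delta)}\,d\delta<\infty.
\end{equation}
In particular, there is a constant $C$ such that, for all $m$ and $x$, we have $\cE^{(m)}(\delta)\ge\frac12\log m-x$ outside a subset of $[a,b]$ of measure at most $Ce^{-x}$.
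\item For almost every $\delta\in I$,
\[
\limsup_{m\to\infty}\Big[\cE^{(m)}(\delta)-\tfrac12\log m\Big]\ge c(\delta).
\]
\item Let $n=\lfloor e^{m\delta}\rfloor$, and suppose that $\tau_n\to0$ for almost every $\delta\in I$. Then $\dTV(\qb_n,q_{\beta_m(m\delta)})\to1$ in measure on every $[a,b]\subset I$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:long}. The hypothesis of part 3 holds, for instance, if $I\subset(0,\delta_1)$ and no reward value has probability above $e^{-m\delta_1}$. In that case a single response almost always reveals which method produced it, for most budgets.

We now turn to the setting of \cite{BR}. The LM emits $y_0,\dots,y_m$ from a stationary, irreducible, aperiodic Markov chain on a finite set, with transition matrix $P$, and the reward is $\sum_{i=1}^mr_{y_{i-1}y_i}$. Call the reward \emph{non-lattice} if there are no real numbers $a$, $\eta>0$ and $(u_i)$ such that $r_{ij}\in a+u_j-u_i+\eta\mathbb Z$ whenever $P_{ij}>0$. Let $(G_\beta)_{ij}=P_{ij}e^{\beta r_{ij}}$, and let $\Psi(\beta)$ be the logarithm of the Perron eigenvalue of $G_\beta$.

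\begin{thm}\label{thm:markov}
Consider such a Markov LM with a non-lattice reward. Fix $\beta>0$, and put $\delta=\beta\Psi'(\beta)-\Psi(\beta)$ and $n=\lfloor e^{m\delta}\rfloor$. Then Assumption~\ref{as:frontier} holds around $\delta$, we have $\tau_n\to0$, and
\[
\dKL(\qb_n,q_{\beta_m(m\delta)})=\cE^{(m)}(\delta)+o(1)=\tfrac12\log m+c(\delta)+o(1).
\]
Here $c(\delta)=\frac12\log(2\pi\beta^2\Psi''(\beta))-1-\gamma$ is finite.
\end{thm}

The proof is in Section~\ref{sec:markov}. Theorems~\ref{thm:universal} and~\ref{thm:markov} answer (\textit{Q1}) for the frontiers of these Markov LMs. No other sequence of LMs and rewards with the same limiting frontier can beat the Markov value of $\cE^{(m)}$ by a fixed amount, for all large $m$, on a set of budgets of positive measure.

The next two examples show that the qualifications in these statements are needed.

\begin{example}[Ties]\label{ex:ties}
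Let $r\in\{0,1\}$ with $Q(r=1)=e^{-m}$. Every $\qb_n$ is a tilt of $Q$. For $n\le e^m$ we have $\qb_n(r=1)\le3/4$, so the parameter of this tilt lies in $[0,m+\log3]$. For this interval $J\le m+2$, whereas $\sum_{n\le e^m}1/n\ge m$. Hence \eqref{eq:kraft} fails for large $m$ if $\tau_n$ is omitted from $D_n$.
\end{example}

\begin{example}[An exceptional budget]\label{ex:exception}
Let the response $z$ be exponential with mean one. Put $n=\lfloor e^m\rfloor$ and
\[
r_m(z)=\max\big\{\log n-nz,\ \min(-\log z,2m)-2\log m\big\}.
\]
Then $\EE_Qe^{r_m}\le1+(2m+2)/m^2$, so $\Lambda(1)\le o(1)$ and $F_m(\Delta)\le\Delta+\Lambda(1)\le\Delta+o(1)$. Conditioning on $z\le2e^{-\Delta}$ gives $F_m(\Delta)\ge\Delta-O(\log m)$ for $1\le\Delta\le2m$. Thus $s(\delta)=\delta$ on $(0,2)$. The reward is nonincreasing in $z$, so $R_n\ge\log n-1$, and \eqref{eq:D} gives $D_n(1)\to0$. Therefore $\cE^{(m)}(1)\to0$.
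\end{example}

\subsection{Our contributions towards (\textit{Q2})}

For $0<\theta\le1$, write $\kappa=1/\theta$ and define
\[
\varphi(\theta)=\log\Gamma(1+\kappa)+\kappa\log\Gamma(1+\theta)-\kappa\log\kappa+\kappa-1.
\]
Direct minimization shows that $\varphi(\theta)$ is the least KL-divergence from the density $e^{-z}$ on $(0,\infty)$ to a density proportional to $e^{-bz^\theta}$, $b>0$. Hence $\varphi(1)=0$, and $\varphi(\theta)>0$ for $\theta<1$. For example, $\varphi(1/2)=1+\log(\pi/8)\approx0.065$.

\begin{thm}\label{thm:tradeoff}
Let $0<\theta<1$.
\begin{enumerate}
\item For every $\varepsilon<\varphi(\theta)$ there is a constant $L=L(\theta,\varepsilon)$ with the following property. For every $(Q,r)$ and all $0<a<b<\Delta_{\max}$, if $\cE_n\le\varepsilon$ whenever $a\le\log n\le b$, then
\[
\beta(b)\ge\beta(a)\,e^{\theta(b-a-L)}.
\]
\item Among all $(Q,r)$ with $\Delta_{\max}=\infty$ and $\liminf_{\Delta\to\infty}\Delta^{-1}\log\beta(\Delta)\le\theta$, the least value of $\limsup_n\cE_n$ is $\varphi(\theta)$. It is attained when $Q$ is uniform on $(0,1)$ and $r(y)=-(-\log y)^\theta$.
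\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:tradeoff}.

\begin{remark}
At $\theta=1$, the extremal reward is $\log y$. This is the exact-equality example of \cite{BR}, up to an affine change. At the other end, Stirling's formula gives $\varphi(\theta)=\frac12\log(2\pi/\theta)-1-\gamma+o(1)$ as $\theta\to0$. For a Markov LM, the local growth exponent $d\log\beta/d\Delta$ is asymptotic to $1/(m\beta^2\Psi''(\beta))$. Substituting this for $\theta$ gives the value in Theorem~\ref{thm:markov}. So one function describes both regimes of \cite{BR}.
\end{remark}

\section{A Kraft Inequality for Best-of-$n$}\label{sec:kraft}

In this section, we prove Theorem~\ref{thm:kraft}. We first pass to an exponential rank variable, as in \cite{Mroueh}. Let $\rho$ be the quantile function of $r$ under $Q$, and define the following densities on $(0,\infty)$:
\[
g_n(z)=ne^{-nz},\qquad f_\beta(z)=e^{-z}\exp\big(\beta\rho(e^{-z})-\Lambda(\beta)\big).
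\]
Also put $A(y)=Q(r\le r(y))$. The next lemma is proved in Appendix~\ref{app:tag}.

\begin{lem}\label{lem:tag}
The following hold.
\begin{enumerate}
\item $D_n(\beta)=\dKL(g_n,f_\beta)$ and $O_n(\beta)\le1-\dTV(g_n,f_\beta)$.
\item $0\le\tau_n\le\log\EE_Q[nA^{n-1}]\le\log(1+np)$, where $p$ is the largest atom of the law of $r$.
\item For a bounded random positive integer $N$, we have $\dKL(\EE\qb_N,Q)\le\dKL(\EE g_N,g_1)$.
\end{enumerate}
\end{lem}

The main step is a bound on the Shtarkov integral of the tilted family. The use of an energy inequality for a symmetric kernel is borrowed from the theory of maximum diversity \cite{LM}.

\begin{lem}\label{lem:shtarkov}
With $J$ as in Theorem~\ref{thm:kraft},
\[
S:=\EE_Q\Big[\max_{\beta_1\le\beta\le\beta_2}e^{\beta r-\Lambda(\beta)}\Big]\le\sqrt{J/(2\pi)}+4.
\]
\end{lem}

\begin{proof}
Write $\mu_i=\mu(\beta_i)$ and $w_\beta(x)=e^{\beta x-\Lambda(\beta)}$. The maximum of $w_\beta(x)$ is attained at $\beta_1$ if $x<\mu_1$, and at $\beta_2$ if $x>\mu_2$. Each of these two regions contributes at most $1$ to $S$. For $x\in[\mu_1,\mu_2]$, the maximum is attained at $b(x)=\mu^{-1}(x)$. Define the finite measure
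\[
\nu(dx)=w_{b(x)}(x)\,Q(r\in dx)\quad\text{on }[\mu_1,\mu_2],
\]
and let $|\nu|$ be its mass. It suffices to show that $|\nu|\le\sqrt{J/(2\pi)}+2$.

\emph{Step 1: symmetrization.} Put $k(x,y)=w_{b(x)}(y)/w_{b(y)}(y)$. Since $q_{b(x)}$ is a probability measure, $\int k(x,y)\nu(dy)\le1$ for every $x$. In the product $k(x,y)k(y,x)$ the terms involving $\Lambda$ cancel, leaving
\[
k(x,y)k(y,x)=\exp\big(-(b(x)-b(y))(x-y)\big).
\]
The AM--GM inequality therefore gives
\begin{equation}\label{eq:energy}
\iint e^{-(b(x)-b(y))(x-y)/2}\,\nu(dx)\nu(dy)\le\iint\frac{k(x,y)+k(y,x)}2\,\nu(dx)\nu(dy)\le|\nu|.
\end{equation}

\emph{Step 2: reduction to a Gaussian kernel.} Let $\ell=\sqrt J$ and
\[
t(x)=\frac\ell2\left(\frac{b(x)-\beta_1}{\beta_2-\beta_1}+\frac{x-\mu_1}{\mu_2-\mu_1}\right)\in[0,\ell].
\]
The inequality $(u+v)^2\ge4uv$ shows that $(t(x)-t(y))^2\ge(b(x)-b(y))(x-y)$. Let $\omega$ be the image of $\nu$ under $t$. Consider the positive semidefinite form
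\[
\langle\omega_1,\omega_2\rangle=\iint e^{-(u-v)^2/2}\,\omega_1(du)\,\omega_2(dv).
\]
By \eqref{eq:energy}, $\langle\omega,\omega\rangle\le|\nu|$.

\emph{Step 3: a test measure.} Let $\lambda$ be $1/\sqrt{2\pi}$ times Lebesgue measure on $[0,\ell]$, plus a mass $\frac12$ at each endpoint. For $u\in[0,\ell]$,
\[
\int e^{-(u-v)^2/2}\lambda(dv)=1+\chi(u)+\chi(\ell-u),\qquad \chi(u):=\frac12e^{-u^2/2}-\int_u^\infty\frac{e^{-v^2/2}}{\sqrt{2\pi}}\,dv.
\]
The usual Gaussian tail bound gives $0\le\chi(u)\le\frac12e^{-u^2/2}$ for $u\ge0$, and $\chi(0)=0$. Hence $\langle\omega,\lambda\rangle\ge|\nu|$. Also $\int\chi\,d\lambda\le\frac14+\frac14$, so by symmetry
\[
\langle\lambda,\lambda\rangle=|\lambda|+2\int\chi\,d\lambda\le\frac{\ell}{\sqrt{2\pi}}+2.
\]
By the Cauchy--Schwarz inequality, $|\nu|^2\le\langle\omega,\omega\rangle\langle\lambda,\lambda\rangle\le|\nu|\,(\ell/\sqrt{2\pi}+2)$.
\end{proof}

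\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Let $\hat f=\max_{\beta_1\le\beta\le\beta_2}f_\beta$, so that $\int\hat f=S$. If $Z$ has density $g_n$, then $nZ$ is exponential with mean one, and so $\EE\log(Zg_n(Z))=-\gamma-1$. Lemma~\ref{lem:tag} and Jensen's inequality give
\[
-D_n(b_n)\le\EE\log\frac{\hat f(Z)}{g_n(Z)}=1+\gamma+\EE\log\big(Z\hat f(Z)\big)\le1+\gamma+\log\int_0^\infty nze^{-nz}\hat f(z)\,dz.
\]
Exponentiate, divide by $n$ and sum. Since $\sum_{n\ge1}ze^{-nz}=z/(e^z-1)\le1$, the sum in \eqref{eq:kraft} is at most $e^{1+\gamma}S$.

For the second inequality, $O_n(b_n)\le\int\min(g_n,f_{b_n})\le\int\sqrt{g_n\hat f}$. The Cauchy--Schwarz inequality gives
\[
O_n(b_n)^2\le\int_0^\infty\sqrt{g_n(z)/z}\,dz\cdot\int_0^\infty\sqrt{zg_n(z)}\,\hat f(z)\,dz.
\]
The first factor equals $\sqrt{2\pi}$. Moreover,
\[
\sum_{n\ge1}\frac1n\sqrt{zg_n(z)}\le\int_0^\infty\sqrt{z/t}\,e^{-tz/2}\,dt=\sqrt{2\pi},
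\]
because the integrand decreases in $t$. Thus the sum in \eqref{eq:kraftTV} is at most $2\pi S$. Lemma~\ref{lem:shtarkov} completes the proof.
\end{proof}

\section{Long Outputs with Arbitrary Memory}\label{sec:long}

In this section, we prove Theorem~\ref{thm:universal}. Call $\delta\in I$ \emph{regular} if $s$ is differentiable at $\delta$. All but countably many points are regular. Since $s$ is strictly increasing, for each $\delta\in I$ the budget $m\delta$ lies below the $\Delta_{\max}$ of the $m$th model once $m$ is large. Derivatives of convergent concave functions converge wherever the limit is differentiable. Hence \eqref{eq:frontier} gives $\beta_m(m\delta)\to1/s'(\delta)$ at regular points.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take regular points $a'<a<b$. We will apply Theorem~\ref{thm:kraft} to the interval $B_m=[\beta_m(ma'),\beta_m(mb)]$. Its Jeffreys divergence $J_m$ satisfies
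\[
\frac{J_m}m\to\Big(\frac1{s'(b)}-\frac1{s'(a')}\Big)\big(s(b)-s(a')\big).
\]
Let $\delta\in[a,b]$ and $n=\lfloor e^{m\delta}\rfloor$, so that $ma-2\le\Delta_n\le mb$. By \eqref{eq:waste}, either $\beta_n^*\in B_m$ or $\cE_n\ge m(a-a')-2$. Each integer $n$ arises from a set of $\delta$ of measure at most $\frac1m\log(1+\frac1n)\le\frac1{mn}$. Therefore \eqref{eq:kraft} gives
\[
m\int_a^be^{-\cE^{(m)}(\delta)}d\delta\le e^{1+\gamma}\Big(\sqrt{J_m/(2\pi)}+4\Big)+m(b-a)e^{2-m(a-a')}.
\]
Divide by $\sqrt m$, let $m\to\infty$, and then let $a'\uparrow a$. We obtain
\begin{equation}\label{eq:cell}
\limsup_m\int_a^b\sqrt m\,e^{-\cE^{(m)}(\delta)}d\delta\le\frac{e^{1+\gamma}}{\sqrt{2\pi}}\sqrt{\Big(\frac1{s'(b)}-\frac1{s'(a)}\Big)\big(s(b)-s(a)\big)}.
\end{equation}

Now partition $[a,b]$ at regular points, and add the bounds \eqref{eq:cell} for the cells. The sum of the square roots is $\int_a^b\sqrt u$, where on each cell $u$ is the product of the difference quotients of $1/s'$ and of $s$. As the mesh tends to zero, $u\to(1/s')'s'=|s''|/s'$ almost everywhere. Also,
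\[
\int_a^bu\le s'(a)\Big(\frac1{s'(b)}-\frac1{s'(a)}\Big),
\]
so the functions $\sqrt u$ are uniformly integrable. This proves \eqref{eq:integrated} for regular endpoints. General endpoints follow by shrinking a slightly larger interval. Markov's inequality gives the last assertion of part 1.

By Fatou's lemma, the integral of $\liminf_m\sqrt m\,e^{-\cE^{(m)}}$ over any compact subinterval of $I$ is at most the integral of $e^{-c}$. Lebesgue's differentiation theorem then gives part 2.

For part 3, we may again assume that $a$ and $b$ are regular. Apply \eqref{eq:kraftTV} with $b_n$ maximizing the continuous function $O_n$ on $B_m$. The same passage from a sum to an integral gives
\[
\int_a^bO_{\lfloor e^{m\delta}\rfloor}\big(\beta_m(m\delta)\big)^2\,d\delta=O(m^{-1/2}).
\]
So the corrected overlap tends to zero in measure, and part 3 follows.
\end{proof}

\section{Markov LMs Attain the Bound}\label{sec:markov}

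In this section, we prove Theorem~\ref{thm:markov}. A subscript $m$ marks quantities of the length-$m$ model. Fix $\beta>0$, and put
\[
X=\beta r-\Lambda_m(\beta),\qquad \sigma^2=\beta^2\Psi''(\beta).
\]
We need the following estimate of Bahadur--Rao type, which is proved in Appendix~\ref{app:llt}.

\begin{lem}\label{lem:llt}
Under the assumptions of Theorem~\ref{thm:markov}, we have $\sigma^2>0$, and $\Lambda_m^{(j)}=m\Psi^{(j)}+O(1)$ uniformly near $\beta$ for $0\le j\le3$. Moreover, let $x_0=\log n-\frac12\log(2\pi m\sigma^2)$. There is a constant $C$ such that, for large $m$,
\begin{align}
nQ(X\ge x_0+y)&\le Ce^{-y}&&\text{for all }y,\label{eq:T1}\\
nQ(X\ge x_0+y)&=(1+o(1))e^{-y}&&\text{uniformly for }|y|\le m^{1/3}.\label{eq:T2}
\end{align}
The same estimates hold with $>$ in place of $\ge$ inside $Q$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
\emph{The frontier.} By Lemma~\ref{lem:llt}, $K_m(\beta)=m\delta+O(1)$, and $K_m'$ is of exact order $m$ near $\beta$. Thus $\beta_m(m\delta)=\beta+O(1/m)$, and $F_m(m\delta)/m\to s(\delta)=\Psi'(\beta)$. This holds for every $\beta>0$, and $d\delta/d\beta=\beta\Psi''(\beta)>0$. Consequently $s'=1/\beta$ and $s'/|s''|=\sigma^2$. This verifies Assumption~\ref{as:frontier} and the formula for $c(\delta)$.

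\emph{The value of $D_n(\beta)$.} Let $M$ be the maximum of $n$ independent copies of $X-x_0$ under $Q$. By \eqref{eq:T2}, $\PP(M\le y)\to\exp(-e^{-y})$, which is the Gumbel law with mean $\gamma$. For large $m$,
\[
\PP(M>y)\le Ce^{-y}\quad(y\ge0),\qquad \PP(M<-y)\le\exp(-e^y/2)\quad(0\le y\le m^{1/3}).
\]
Also $|M|=O(m)$ deterministically. So $M$ is uniformly integrable and $\EE M\to\gamma$. By \eqref{eq:D},
\[
D_n(\beta)=\Delta_n-x_0-\EE M=\tfrac12\log(2\pi m\sigma^2)-1-\gamma+o(1).
\]

\emph{Changing the parameter.} We have $\beta D_n'(\beta)=K_m(\beta)-x_0-\EE M=O(\log m)$. The function $D_n$ is convex, and $D_n''=\Lambda_m''$ is of exact order $m$ near $\beta$. Hence both $\cE_n$ and $D_n(\beta_m(m\delta))$ equal $D_n(\beta)+O(m^{-1}\log^2m)$.

\emph{Ties.} By Lemma~\ref{lem:tag}, it remains to show that $\EE_Q[nA^{n-1}]\le1+o(1)$. We split the expectation into three parts.
\begin{itemize}
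\item The event $X>x_0+m^{1/3}$ contributes $o(1)$, by \eqref{eq:T1}.
\item The event $X<x_0-m^{1/3}$ contributes at most $n\exp(-e^{m^{1/3}}/4)=o(1)$, by \eqref{eq:T2}.
\item On the remaining event, both forms of \eqref{eq:T2} give $1-A(y)\ge(1-\epsilon_m)Q(r\ge r(y))$, with $\epsilon_m\to0$. The variable $Q(r\ge r(y))$ is stochastically at least as large as a uniform variable. So this event contributes at most
\[
\int_0^1n\big(1-(1-\epsilon_m)u\big)^{n-1}du\le\frac1{1-\epsilon_m}.
\]
\end{itemize}
Therefore $\tau_n\to0$.
\end{proof}

\begin{remark}\label{rem:opt}
Apply \eqref{eq:kraft} to these Markov LMs on a fixed interval $[\beta_1,\beta_2]\subset(0,\infty)$, with the best choice of $(b_n)$. By the proof above and Fatou's lemma, the left side is at least
\[
(1-o(1))\,e^{1+\gamma}\sqrt{\frac m{2\pi}}\int_{\beta_1}^{\beta_2}\sqrt{\Psi''(\beta)}\,d\beta.
\]
On the other hand, $J\sim m(\beta_2-\beta_1)\int_{\beta_1}^{\beta_2}\Psi''$. Letting the interval shrink shows that the coefficient of $\sqrt J$ cannot be reduced, either in \eqref{eq:kraft} or in Lemma~\ref{lem:shtarkov}.
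\end{remark}

\section{Bounded Divergence and the Growth of $\beta$}\label{sec:tradeoff}

In this section, we prove Theorem~\ref{thm:tradeoff}. A mixture of best-of-$n$ distributions with different $n$ has the average reward of its components, but a KL cost below their average cost. If every component is near the frontier, the mixture can stay below the frontier only when the frontier bends sharply. The next lemma, proved in Appendix~\ref{app:mix}, supplies a suitable mixture.

\begin{lem}\label{lem:mix}
Let $0<\theta<1$ and $\varepsilon<\varphi(\theta)$. There exist constants $j\ge1$, $h_0$ and $t_0$, and a random variable $W\in[1/j,j]$, all depending only on $\theta$ and $\varepsilon$, with the following properties.
\begin{enumerate}
\item The variable $\xi=\log W+h_0-1-\varepsilon$ satisfies $\EE e^{-\theta\xi}<1$.
\item For every $(Q,r)$ and every $t\ge t_0$, the integer $N=\lceil e^tW\rceil$ satisfies $\dKL(\EE\qb_N,Q)\le t-h_0$.
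\end{enumerate}
\end{lem}

We use this mixture to derive a convolution inequality for $F$. Deducing growth from such an inequality is a classical idea; see \cite{DS}.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\emph{Part 1.} Choose a constant $B$ that is at least each of
\[
\operatorname{ess\,sup}|\xi|,\qquad t_0-h_0,\qquad |h_0|+\log j+1,
\]
and put $L=2B$. Since $\beta(\cdot)$ increases, we may assume that $b-a>2B$.

Fix $\Delta\in[a+B,b-B]$, and let $t=\Delta+h_0$ and $N=\lceil e^tW\rceil$. Then $t\ge t_0$ and $a\le\log N\le b$. By \eqref{eq:waste} and the hypothesis,
\[
R_N=F(\Delta_N-\cE_N)\ge F(t+\log W-1-\varepsilon)=F(\Delta+\xi).
\]
The mixture $\EE\qb_N$ has expected reward $\EE R_N$, and its KL cost is at most $\Delta$. Hence
\begin{equation}\label{eq:super}
\EE F(\Delta+\xi)\le F(\Delta)\qquad\text{for all }\Delta\in[a+B,b-B].
\end{equation}

Now define
\[
\Phi(\Delta)=F(\Delta)+\frac{e^{\theta(a+B-\Delta)}}{\theta\beta(a)},\qquad\text{so that}\qquad \Phi'(\Delta)=\frac1{\beta(\Delta)}-\frac{e^{\theta(a+B-\Delta)}}{\beta(a)}.
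\]
By \eqref{eq:super} and Lemma~\ref{lem:mix}, $\EE\Phi(\Delta+\xi)<\Phi(\Delta)$ on $[a+B,b-B]$. So the minimum of $\Phi$ over $[a,b]$ is not attained in that subinterval. On $[a,a+B]$ we have $\Phi'\le0$, so it is not attained there either. Thus the minimum lies in $(b-B,b]$ and is smaller than $\Phi(b-B)$. It follows that $\Phi'(\Delta)<0$ for some $\Delta\in(b-B,b)$, and
\[
\beta(b)\ge\beta(\Delta)>\beta(a)e^{\theta(\Delta-a-B)}\ge\beta(a)e^{\theta(b-a-2B)}.
\]

\emph{Part 2.} Suppose that $\Delta_{\max}=\infty$ and $\limsup_n\cE_n<\varphi(\theta)$. By continuity of $\varphi$, there are $\theta'\in(\theta,1)$ and $\varepsilon<\varphi(\theta')$ such that $\cE_n\le\varepsilon$ for all large $n$. Part 1 then gives $\liminf_\Delta\Delta^{-1}\log\beta(\Delta)\ge\theta'>\theta$. This proves the lower bound.

In the stated example, $Z=-\log Y$ is exponential with mean one under $Q$, and $r=-Z^\theta$. Thus $R_n=-\Gamma(1+\theta)n^{-\theta}$. Substitute $z=\beta^{-\kappa}x$ in $e^{\Lambda(\beta)}=\int_0^\infty e^{-z-\beta z^\theta}dz$ and in the integral for $\mu(\beta)$. Dominated convergence gives, as $\beta\to\infty$,
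\[
\Lambda(\beta)=\log\Gamma(1+\kappa)-\kappa\log\beta+o(1),\qquad \beta\mu(\beta)\to-\kappa.
\]
Therefore
\[
K(\beta)=\kappa\log\beta-\kappa-\log\Gamma(1+\kappa)+o(1).
\]
In particular, $\Delta_{\max}=\infty$ and $\log\beta(\Delta)=\theta\Delta+O(1)$. The equation $\mu(\beta_n^*)=R_n$ gives $\beta_n^*\sim\kappa n^\theta/\Gamma(1+\theta)$. By \eqref{eq:waste}, $\cE_n=\Delta_n-K(\beta_n^*)\to\varphi(\theta)$.
\end{proof}

\section{Conclusions}

For Markov LMs with non-lattice local rewards, the $o(m)$ bound of \cite{BR} sharpens to $\frac12\log m+c(\delta)+o(1)$. At almost every budget, no LM with the same limiting frontier improves on this value for all large $m$, once the tie correction is included. Bounded divergence over a long range of $n$ forces the inverse temperature to grow like a power of $n$, and $\varphi$ gives the exact relation between the exponent and the bound.

Two questions remain open. Theorem~\ref{thm:tradeoff} bounds the largest value of $\cE_n$ over a range, and we do not know whether $\varphi(\theta)$ also bounds its average over $\log n$. We also do not know the optimal constant for the uncorrected divergence when rewards are restricted to a lattice.

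\section{AI Use Statement}

This paper, including its proofs, was written by an AI system.

\appendices

\section{Proof of Lemma~\ref{lem:tag}}\label{app:tag}

\begin{proof}
Attach to a response $Y\sim Q$ an independent tag $V$, uniform on $(0,1)$, and write $\tilde Q$ for the joint law. The randomized rank
\[
U=Q\big(r<r(Y)\big)+V\,Q\big(r=r(Y)\big)
\]
is uniform on $(0,1)$, and $r(Y)=\rho(U)$ almost surely. Selecting the largest $U$ among $n$ tagged samples implements best-of-$n$ with uniform tie-breaking. The selected pair has a law $\tilde q_n$ with density $nU^{n-1}$ relative to $\tilde Q$. The law $q_\beta\times\mathrm{Leb}$ has density $e^{\beta\rho(U)-\Lambda(\beta)}$.

These densities are functions of $Z=-\log U$. So divergences among the laws $\tilde Q$, $\tilde q_n$, $q_\beta\times\mathrm{Leb}$ and their mixtures equal the divergences among their $Z$-marginals, which are $g_1$, $g_n$ and $f_\beta$. Since $\dKL(g_n,g_1)=\Delta_n$, we get $\dKL(g_n,f_\beta)=\Delta_n-\beta R_n+\Lambda(\beta)$. Part 3 follows by discarding the tag and using the data processing inequality.

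By the chain rule, $\tau_n=\dKL(\tilde q_n,\qb_n\times\mathrm{Leb})\ge0$. The triangle inequality and Pinsker's inequality give
\[
\dTV(g_n,f_\beta)\le\sqrt{\tau_n/2}+\dTV(\qb_n,q_\beta).
\]
This completes part 1.

For part 2, let $v=d\qb_n/dQ$. Using $U\le A(Y)$ and Jensen's inequality,
\[
\tau_n=\EE_{\tilde q_n}\log\frac{nU^{n-1}}{v(Y)}\le\log\EE_{\qb_n}\frac{nA^{n-1}}{v}\le\log\EE_Q[nA^{n-1}].
\]
Finally, $A(Y)\le\min(1,U+p)$, so
\[
\EE_Q[nA^{n-1}]\le\int_0^{1-p}n(u+p)^{n-1}du+np\le1+np.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:llt}}\label{app:llt}

\begin{proof}
Let $\pi_0$ be the stationary distribution of $P$. For complex $\zeta$, we have $\EE_Qe^{\zeta r}=\pi_0^\top G_\zeta^m\on$. The matrix $G_\beta$ is primitive, so its Perron eigenvalue is simple and strictly dominant. Analytic perturbation of this eigenvalue gives
\[
\pi_0^\top G_\zeta^m\on=C(\zeta)e^{m\Psi(\zeta)}\big(1+O(\varrho^m)\big)
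\]
uniformly in a complex neighborhood of $\beta$. Here $\varrho<1$, and $C$ is analytic with $C(\beta)>0$. Thus $\Lambda_m=m\Psi+O(1)$ in a smaller neighborhood. Cauchy's estimates give the same for each derivative.

We next use Wielandt's theorem \cite[Section 8.3]{Meyer}. It states that if $G$ is nonnegative and irreducible and $|G'_{ij}|=G_{ij}$, then the spectral radius of $G'$ is at most that of $G$, with equality only if $G'=e^{ia}TGT^{-1}$ for a real $a$ and a diagonal unitary matrix $T$. For $G'=G_{\beta+it}$ with $t\ne0$, equality would make the reward lattice. So the inequality is strict.

Let $\phi_m$ be the characteristic function of $X-K_m(\beta)$ under $q_\beta$, a variable with mean zero. The strict inequality shows that $\phi_m$ is exponentially small in $m$, uniformly on compact subsets of $\RR\setminus\{0\}$. If $\sigma^2=0$, the variance $\beta^2\Lambda_m''(\beta)$ would be bounded. Then $|\phi_m(t)|\ge1/2$ for some fixed $t\neq 0$ and all $m$, a contradiction. Hence $\sigma^2>0$.

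Taylor expansion of $\Lambda_m$ gives $\phi_m(t/\sqrt m)\to e^{-\sigma^2t^2/2}$. It also gives $|\phi_m(t)|\le e^{-m\sigma^2t^2/4}$ for $|t|$ below a fixed constant and $m$ large.

We now follow the usual Fourier proof of the local limit theorem \cite[Chapter 10]{Breiman}. Let $H$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and the bounds on $\phi_m$ give
\begin{equation}\label{eq:fourier}
\sup_x\big|\EE_{q_\beta}H(X-x)\big|=O(m^{-1/2}),\qquad \sqrt{2\pi m\sigma^2}\;\EE_{q_\beta}H(X-x_m)\to\int H,
\end{equation}
for every sequence $x_m=K_m(\beta)+o(\sqrt m)$. Take the strictly positive function
\[
H_0(x)=\frac{\sin^2x+\sin^2(\sqrt2x)}{x^2},
\]
whose Fourier transform has compact support. The first relation in \eqref{eq:fourier} gives
\begin{equation}\label{eq:unit}
\sup_xq_\beta\big(X\in[x,x+1]\big)=O(m^{-1/2}).
\end{equation}
Apply the second relation to $e^{iux}H_0(x)$ for each real $u$. By L\'evy's continuity theorem, $\sqrt{2\pi m\sigma^2}$ times the law of $X-x_m$ converges vaguely to Lebesgue measure.

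Finally, $dQ=e^{-X}dq_\beta$. So, with $x=x_0+y$,
\[
nQ(X\ge x)=e^{-y}\sqrt{2\pi m\sigma^2}\;\EE_{q_\beta}\big[e^{-(X-x)}\on\{X\ge x\}\big].
\]
Summing \eqref{eq:unit} over unit intervals proves \eqref{eq:T1}. If $|y|\le m^{1/3}$, then $x=K_m(\beta)+o(\sqrt m)$. By vague convergence and \eqref{eq:unit}, the factor multiplying $e^{-y}$ tends to $\int_0^\infty e^{-u}du=1$ along every sequence of such $y$. This proves \eqref{eq:T2}. The argument for $Q(X>x)$ is identical.
\end{proof}

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

\begin{proof}
Write $h(f)=-\int f\log f$. For $0<\theta<1$, the function $e^{-z^\theta}$ is completely monotone. By Bernstein's theorem, it is therefore the Laplace transform of a positive measure on $[0,\infty)$ \cite[Section XIII.4]{Feller}. This measure has no atom at zero, since the function vanishes at infinity. Hence the probability density
\[
f(z)=e^{-z^\theta}/\Gamma(1+\kappa),\qquad z>0,
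\]
equals $\EE[W_\infty e^{-W_\infty z}]$ for some positive random variable $W_\infty$.

Computing $\int z^\theta f(z)\,dz$ in two ways gives $\kappa=\Gamma(1+\theta)\,\EE W_\infty^{-\theta}$. Also, $h(f)=\kappa+\log\Gamma(1+\kappa)$. Thus
\[
h(f)-1-\kappa\log\EE W_\infty^{-\theta}=\varphi(\theta).
\]

Let $W$ be $W_\infty$ conditioned on $[1/j,j]$, and put $f_W(z)=\EE[We^{-Wz}]$. As $j\to\infty$, we have $\EE W^{-\theta}\to\EE W_\infty^{-\theta}$ and $f_W\to f$ pointwise, with $f_W\le2f$ for large $j$. Since $|x\log x|\le\sqrt x+x^2$, dominated convergence gives $h(f_W)\to h(f)$. We can therefore fix $j$, and a number $h_0<h(f_W)$, such that
\[
h_0-1-\kappa\log\EE W^{-\theta}>\varepsilon.
\]
This inequality is equivalent to property 1.

For property 2, let $t\geq0$, and put $W_t=e^{-t}\lceil e^tW\rceil$ and $p_t(z)=\EE[W_te^{-W_tz}]$. Then $\EE g_N(z)=e^tp_t(e^tz)$. By Lemma~\ref{lem:tag},
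\[
\dKL(\EE\qb_N,Q)\le\dKL(\EE g_N,g_1)=t-h(p_t)+\EE[1/N].
\]
The right side does not depend on $(Q,r)$. As $t\to\infty$, we have $p_t\to f_W$ pointwise, and $p_t(z)\le(j+1)e^{-z/j}$. So $h(p_t)\to h(f_W)>h_0$, while $\EE[1/N]\to0$. Property 2 follows for all sufficiently large $t$.
\end{proof}

\end{document}
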